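# THE EXACT ACCURACY EXPONENT OF $k$-CUT BOUNDS FOR SUM OF LINEAR RATIOS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Shen minimize a sum of $p$ linear ratios to accuracy $\varepsilon$ with $O(\varepsilon^{-p})$ linear programs, building each lower bound from the multipliers of a single subproblem. We determine how far this count can be reduced if each bound may combine $k$ subproblems. For fixed $p\ge2$ and $1\le k\le p$, the exponent is

$$\alpha(p,k)=\frac{p-1}{2}\left(1-\binom{p-1}{k}\Big/\binom{2p-2}{k}\right)^{-1}.$$

For every small $\varepsilon$ we construct an instance on which $\Omega(\varepsilon^{-\alpha(p,k)})$ valid linear inequalities in the numerators and denominators are needed to certify $\varepsilon$-optimality, provided each bound uses only $k$ of them and the ranges of the numerators. Conversely, when the numerators and denominators are positive and lie in a fixed range, a randomized algorithm finds such a certificate with $O(\varepsilon^{-\alpha(p,k)}\log^2(1/\varepsilon))$ linear subproblems in expectation. These results count cuts and subproblems, and not total running time.

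**Key words:** *sum of linear ratios, global optimization, Lagrangian cuts, lower bounds, monotone maps*

**Mathematics Subject Classification:** *90C32, 90C26, 90C60, 52A27*

## 1 Introduction

The subject of this paper is the problem

$$(\mathrm P):\quad v(\mathrm P)=\min\Big\{\phi(x)=\sum_{i=1}^p\frac{f_i(x)}{g_i(x)}\ \Big|\ x\in\Omega\Big\},\qquad \Omega=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\}.$$

Here $p\ge2$, $A\in\mathbb R^{m\times n}$, the set $\Omega$ is nonempty and compact, and the affine functions $f_i,g_i$ are positive on $\Omega$. The problem models transportation, planning and portfolio decisions (see [10]), and it is NP-hard already for two ratios [15].

Many global methods for (P) solve a sequence of linear programs indexed by points or cells of a low-dimensional space. Benson [3] used duality bounds on simplices, while Jiao and Liu [11] and Jiao and Shang [12] used linear relaxations on boxes. Luo et al. [14] gave a branch-and-cut method. Approximation schemes for fixed $p$ are due to Depetrini and Locatelli [7] and Xia et al. [18].

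Two methods bound a value function directly from the Lagrange multipliers of subproblems already solved. For one ratio plus a convex function, Xia, Wang and Wang [19] combine the two endpoints of an interval into a wave-curve bound and prove an $O(1/\varepsilon)$ iteration estimate. For general $p$, Huang and Shen [10] use only the lower corner of a box. Their bound has a closed form, and their estimate is $O(\varepsilon^{-p})$ linear programs. They attribute the difference in performance between the two methods to the use of one endpoint rather than two, and they suggest adaptive branching and valid cuts as possible improvements.

This comparison raises a quantitative question: how many subproblems must be solved if every bound may draw on $k$ of them? We show that the exponent of $1/\varepsilon$ is

$$\alpha=\alpha(p,k)=\frac d2\left(1-\binom dk\Big/\binom{2d}k\right)^{-1},\qquad d=p-1,\quad 1\le k\le p. \tag{1.1}$$

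There are three contributions.

First, Theorem 3.2 shows that $\Omega(\varepsilon^{-\alpha})$ cuts are necessary in the worst case, in the model of Definition 2.1. The cuts may be arbitrary valid linear inequalities in $(f,g)$, and a different choice of $k$ cuts may be made at every point. The bound is therefore independent of the branching rule, the node order and the way the incumbent is found.

Second, Theorem 4.8 attains this exponent, up to a factor $\log^2(1/\varepsilon)$, on every instance with a fixed range of numerators and denominators. It uses only Lagrangian cuts of the subproblem of [10] and needs no nondegeneracy assumption.

Third, Proposition 3.3 shows that the particular relaxation of [10] needs $\Omega(\varepsilon^{-p})$ subproblems on one fixed instance, under every box branching rule.

The extreme values $\alpha(p,1)=d$ and $\alpha(p,p)=d/2$ are the familiar exponents of grid search and of second-order approximation. The latter appears in polytope approximation [4, 8] and in indefinite quadratic programming [17]. To our knowledge, neither the lower nor the upper bound was known for $1<k<p$, and these cases are the main content of the paper. The upper bound adapts the economic cap covering of Bárány and Larman [2], and the primal–polar volume counting of Arya et al. [1], from convex bodies to monotone maps.

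Section 2 defines $k$-cut bounds and Section 3 proves the lower bounds. Section 4 presents and analyses the algorithm. Section 5 tabulates the exponents, and Section 6 concludes.

## 2 The Two-Layer Problem and $k$-Cut Bounds

Powers, reciprocals and inequalities of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $|E|$ for volume and $\#S$ for cardinality. We call $(f(x),g(x))$ the *outcome* of $x\in\Omega$. Let $[\underline f,\bar f]$ and $T^0$ be the smallest boxes containing $f(\Omega)$ and $g(\Omega)$.

By [10], $v(\mathrm P)=\min_{t\in T^0}h(t)$, where for $t>0$

$$(\mathrm P_t):\quad h(t)=\min\{\langle 1/t,f(x)\rangle\mid x\in\Omega,\ g(x)\ge t\}.$$

If $\lambda\ge0$ is an optimal multiplier of $(\mathrm P_s)$, then every outcome $(y,z)$ satisfies the *Lagrangian cut*

$$\langle1/s,y\rangle\ge h(s)+\langle\lambda,z-s\rangle. \tag{2.1}$$

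**Definition 2.1.** A *cut* is an inequality $\langle a,y\rangle\ge\langle\lambda,z\rangle+\gamma$, with coefficients of any sign, that holds for all outcomes. For a finite set $J$ of cuts and $t\in T^0$, put

$$h_J(t)=\inf\{\langle1/t,y\rangle\mid \underline f\le y\le\bar f,\ (y,t)\text{ satisfies the cuts in }J\}. \tag{2.2}$$

A finite set $\mathcal C$ of cuts is a *$(k,\varepsilon)$-certificate* for $x^*\in\Omega$ if every $t\in g(\Omega)$ admits $J\subseteq\mathcal C$ with $\#J\le k$ and $h_J(t)\ge\phi(x^*)-\varepsilon$.

Since $h_J(g(x))\le\phi(x)$, a certificate proves that $x^*$ is $\varepsilon$-optimal. For $t\in g(\Omega)$, problem (2.2) is a feasible linear program in $p$ variables, so $p$ cuts determine its value. Thus $k=p$ imposes no restriction. The next proposition relates the definition to existing bounds.

**Proposition 2.2.** (i) *Let $J$ consist of the cut* (2.1). *For $t\in T^0$ with $t\ge s$, the relaxation of* [10],

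$$\underline h_s(t)=h(s)+\langle\bar f,1/t-1/s\rangle+\langle\lambda,t-s\rangle, \tag{2.3}$$

*satisfies $\underline h_s(t)\le h_J(t)$.*

(ii) *Suppose a rule, valid for all instances, computes a lower bound on $h(t)$ at $t\in T^0$ from $[\underline f,\bar f]$, $T^0$, and the parameters, values, multipliers and optimal outcomes of $k$ subproblems. Then this bound is at most $h_J(t)$, where $J$ consists of their Lagrangian cuts.*

*Proof.* (i) If $y$ is feasible in (2.2), then $\langle1/t-1/s,y\rangle\ge\langle1/t-1/s,\bar f\rangle$. Add (2.1) with $z=t$.

(ii) Let $y$ be feasible in (2.2). The convex hull of $(y,t)$ and all outcomes is a polytope in $\mathbb R^{2p}$. It defines an instance whose numerators and denominators are the coordinates. This instance has the same ranges, satisfies the cuts in $J$, and contains the old optimal outcomes. Hence the data of the $k$ subproblems remain optimal for it. Its value function at $t$ is at most $\langle1/t,y\rangle$, so the rule cannot return more. □

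By (i), the algorithm of [10] ends with a $(1,\varepsilon)$-certificate having at most one cut per subproblem solved.

## 3 Limits of the Relaxation Technique

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. In this section constants depend only on $p$, and in Lemma 3.1 also on $Q$.

The lower and upper bounds use the same sequence of scales. Let $k\le d$ and $0<\tau\le1$. For $0\le j\le k$ put

$$\beta_j=\binom{2d}j\Big/\binom dj,\qquad R_{j+1}=\tau^{(\beta_k-\beta_j)/(2\beta_k-2)},\qquad N=\tau^{-\alpha}.$$

Then $\sqrt\tau=R_1\le R_2\le\dots\le R_{k+1}=1$, and

$$N^j\tau^d\prod_{i=2}^jR_i^{d-1}=R_{j+1}^{d-j+1},\qquad 1\le j\le k. \tag{3.1}$$

To verify this, put $\rho=N^{-1/d}$ and $\Lambda=\sqrt\tau/\rho$, so that $R_{j+1}=\rho\Lambda^{\beta_j}$. Both sides of (3.1) contain $\rho$ to the power $d-j+1$. The powers of $\Lambda$ agree because

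$$2d+(d-1)\sum_{i=1}^{j-1}\beta_i=(d-j+1)\beta_j,$$

which follows by induction from $\beta_1=2$ and $(d-j)\beta_{j+1}=(2d-j)\beta_j$.

We begin with a geometric lemma.

**Lemma 3.1.** *Let $Q\subset\mathbb R^d$ be a convex body, $1\le k\le d+1$, $0<\tau\le1$, and let $S\subset\mathbb R^d$ be finite. Suppose every $t\in Q$ admits $s_1,\dots,s_k\in S$, not necessarily distinct, and convex weights $\mu_i$ with*

$$\Big\|\sum_i\mu_i(s_i-t)\Big\|\le\tau,\qquad \sum_i\mu_i\|s_i-t\|^2\le\tau. \tag{3.2}$$

*Then $\#S\gtrsim\tau^{-\alpha}$.*

*Proof.* Every $t\in Q$ is within $\sqrt\tau$ of $S$, so $L:=\#S\gtrsim\tau^{-d/2}$. This settles $k=d+1$. Assume now that $k\le d$.

Call $t\in Q$ *good* if $\#(S\cap(t+r\mathbb B))\le C_0Lr^d$ for all $r>0$. By the Vitali covering lemma, the other points have measure $O(1/C_0)$. Fix $C_0$ so that the good points have measure at least $|Q|/2$. No good point belongs to $S$.

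For each good $t$ choose a representation (3.2), ordered so that the distances $r_i=\|s_i-t\|$ are nondecreasing. Since $\mu_i\le\tau/r_i^2$ and $\|s_i-s_1\|\le2r_i$,

$$t=s_1+\sum_{i=2}^k\mu_i(s_i-s_1)+e,\qquad \|e\|\le\tau,\qquad \mu_i\|s_i-s_1\|\le\frac{2\tau}{r_i}. \tag{3.3}$$

Put $r_{k+1}=\infty$, and let $j\ge1$ be the least index with $r_{j+1}>R_{j+1}$. For $2\le i\le j$ choose $\rho_i\in\{R_i,R_i/2,R_i/4,\dots\}$ with $\rho_i/2<r_i\le\rho_i$. We call $(j,\rho_2,\dots,\rho_j)$ the *type* of $t$.

Fix a type and the points $s_1,\dots,s_j$. In (3.3), the terms with $i>j$ and the error $e$ have total length $O(\tau/R_{j+1})$. Each term with $2\le i\le j$ lies on a fixed segment of length at most $4\tau/\rho_i$. This segment splits into $O(R_{j+1}/\rho_i)$ pieces of length $\tau/R_{j+1}$. Hence the points $t$ with these data lie in a set of measure

$$\lesssim\Big(\frac{\tau}{R_{j+1}}\Big)^d\prod_{i=2}^j\frac{R_{j+1}}{\rho_i}. \tag{3.4}$$

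Next we count the tuples $(s_1,\dots,s_j)$ that occur for a fixed type. There are at most $L$ choices of $s_1$. Given $s_1$, fix one good point $t_0$ with this type and this $s_1$. For $2\le i\le j$ we have $\|t_0-s_1\|\le\rho_i$, and every $s_i$ that occurs is within $2\rho_i$ of $s_1$. So $s_i\in t_0+3\rho_i\mathbb B$, which leaves $O(L\rho_i^d)$ choices.

Multiply this count by (3.4) and sum over the types. The sums over $\rho_i$ are geometric, because $d\ge2$ whenever $j\ge2$. Using (3.1), we obtain

$$\frac{|Q|}2\lesssim\sum_{j=1}^kL^j\tau^dR_{j+1}^{-(d-j+1)}\prod_{i=2}^jR_i^{d-1}=\sum_{j=1}^k\Big(\frac LN\Big)^j.$$

Therefore $L\gtrsim N$. □

We now construct an instance on which every certificate gives a set as in Lemma 3.1. Let

$$G=\Big\{z\in[1,3]^p\ \Big|\ \sum_iz_i=2p\Big\}.$$

Let $\Xi$ be an equispaced grid in $[1,3]$ that contains both endpoints and has step at most $\sqrt{\varepsilon/p}$. In the variables $x=(u,y,z)\in\mathbb R^{3p}$, consider

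$$(\mathrm H_\varepsilon):\quad\begin{cases}\min&\sum_{i=1}^p y_i/z_i\\ \text{s.t.}&u\in G,\quad z\in G,\\ &2\xi u_i-\xi^2\le y_i\le9,\quad \xi\in\Xi,\ i=1,\dots,p.\end{cases}$$

Its numerators lie in $[1,9]$ and its denominators in $[1,3]$.

**Theorem 3.2.** *For every $p\ge2$ there are $c_p,\varepsilon_p>0$ such that, for $1\le k\le p$ and $0<\varepsilon\le\varepsilon_p$, every $(k,\varepsilon)$-certificate for a feasible point of $(\mathrm H_\varepsilon)$ contains at least $c_p\varepsilon^{-\alpha(p,k)}$ cuts.*

*Proof.* For $u,s\in G$ we have

$$\langle1/s,u^2\rangle=2p+\sum_i\frac{(u_i-s_i)^2}{s_i}. \tag{3.5}$$

Feasible points satisfy $y_i\ge u_i^2-\varepsilon/p$, so the optimal value is at least $2p-\varepsilon$. Put

$$Y=\{y\mid u^2\le y\le(9,\dots,9)\text{ for some }u\in G\},\qquad \sigma(a)=\min_{y\in Y}\langle a,y\rangle.$$

Every point of $Y\times G$ is an outcome. Hence every cut satisfies $\langle\lambda,t\rangle+\gamma\le\sigma(a)$ for $t\in G$, and replacing it by $\langle a,y\rangle\ge\sigma(a)$ cannot decrease $h_J(t)$. We make this replacement for all cuts. We also make it for the range constraints in (2.2), whose normals are $\pm e_i$.

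Call $a$ *regular* if it is a positive multiple of $1/s$ for some $s\in G\cap(1,3)^p$. The regular vectors form an open cone, which does not contain $\pm e_i$. Scale each regular normal of the certificate to the form $1/s$, and let $S$ be the set of the resulting points $s$. By (3.5), $\sigma(1/s)=2p$ and

$$\langle1/s,t^2\rangle-\sigma(1/s)\ge\tfrac13\|t-s\|^2,\qquad t\in G. \tag{3.6}$$

Let $Q=G\cap[3/2,5/2]^p$. We claim that

$$\langle a,t^2\rangle-\sigma(a)\gtrsim\|a\|\qquad\text{for } t\in Q\text{ and nonregular }a. \tag{3.7}$$

The left side is nonnegative and continuous in $(a,t)$. Suppose it vanishes for some $a\ne0$ and $t\in Q$. Then $a\ge0$, because each coordinate of $t^2$ can be increased within $Y$. Moreover, $t$ minimizes $\langle a,u^2\rangle$ over $u\in G$ and lies in the relative interior of $G$. Thus $a_it_i$ does not depend on $i$, and $a$ is regular. Compactness of $Q$ and of the set of nonregular unit vectors now gives (3.7).

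Fix $t\in Q$. Some set $J$ of at most $k$ cuts has $h_J(t)\ge2p-2\varepsilon$. Problem (2.2) is bounded, and $y=t^2$ is feasible for it. By duality there are multipliers $\nu_l\ge0$ for its constraint normals $a^l$ such that

$$1/t=\sum_l\nu_la^l,\qquad \sum_l\nu_l\sigma(a^l)\ge2p-2\varepsilon.$$

Since $\langle1/t,t^2\rangle=2p$, it follows that $\sum_l\nu_l(\langle a^l,t^2\rangle-\sigma(a^l))\le2\varepsilon$. By (3.6) and (3.7), the at most $k$ regular normals $1/s^j$ satisfy

$$1/t=\sum_j\nu_j/s^j+O(\varepsilon),\qquad \sum_j\nu_j\|s^j-t\|^2\le6\varepsilon.$$

Multiply the first relation componentwise by $t^2$ and use $t^2/s=2t-s+(t-s)^2/s$. This gives

$$t=\sum_j\nu_j(2t-s^j)+O(\varepsilon).$$

Summing the coordinates shows that $\sum_j\nu_j=1+O(\varepsilon)$, and hence $\sum_j\nu_j(s^j-t)=O(\varepsilon)$. For small $\varepsilon$ we may normalize the weights and obtain (3.2) with $\tau=C\varepsilon\le1$. Lemma 3.1, applied in the $d$-dimensional affine hull of $G$, yields $\#S\gtrsim\varepsilon^{-\alpha}$. □

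For $k=1$ the theorem gives the exponent $p-1$. The particular relaxation (2.3) loses one more power of $\varepsilon$.

**Proposition 3.3.** *Let $\Omega=[1,2]^p$ and $f_i=g_i=x_i$. Suppose $T^0$ is partitioned into boxes, and on each box the function* (2.3) *built at its lower corner is at least $v(\mathrm P)-\varepsilon$. Then there are at least $(p/(9\varepsilon))^p$ distinct lower corners.*

*Proof.* Here $h\equiv p$ on $T^0=[1,2]^p$ and $\bar f_i=2$. The point $x=s$ minimizes the Lagrangian of $(\mathrm P_s)$ over $\Omega$, so $\lambda_i\le1/s_i$ whenever $s_i<2$. For $s\le t$ in $[1,3/2]^p$ we get

$$\underline h_s(t)\le p-\sum_i\frac{(t_i-s_i)(2-t_i)}{s_it_i}\le p-\frac29\sum_i(t_i-s_i).$$

The intersection of a box of the partition with $[1,3/2]^p$ therefore has edge lengths summing to at most $9\varepsilon/2$. Its volume is at most $(9\varepsilon/(2p))^p$. These intersections cover volume $2^{-p}$, and full-dimensional boxes with disjoint interiors have different lower corners. □

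On this instance the estimate of [10, Theorem 4.4] is $\lceil2p/\varepsilon\rceil^p$ subproblems. So no branching rule can improve its factor $(p/\varepsilon)^p$.

## 4 A Matching Algorithm and its Analysis

After rescaling the numerator and denominator of each ratio, we may assume that

$$0<f_i\le K,\qquad 1\le g_i\le K\qquad\text{on }\Omega \tag{4.1}$$

for some $K\ge2$. In this section constants depend only on $p$ and $K$. We put $Q=[1/K,K]^d$ and $D=[1/(2K),2K]^d$, and write $\hat w=(w,1)\in\mathbb R^p$ for $w\in D$.

We use three standard facts about convex bodies in $\mathbb R^d$; see [16]. For sets that are not closed, we apply them to the closures.

- **(F1)** A symmetric convex body $E$ lies between a centered ellipsoid and its $\sqrt d$-fold dilate (John). Consequently $|E|\,|E^\circ|\gtrsim1$, where $E^\circ$ is the polar. Also, if $\xi$ is uniform in $E$ and $l$ is linear, then $\Pr(|l(\xi)|<\zeta\sup_E|l|)\lesssim\zeta$ for $\zeta>0$.
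- **(F2)** A convex body $Y$ with centroid $0$ satisfies $-Y\subseteq dY$. Hence every convex body $Y$ contains a translate of $(Y-Y)/(d+1)$.
- **(F3)** The mixed volume satisfies $V(E_1,\dots,E_d)^d\ge\prod_i|E_i|$, a consequence of the Alexandrov–Fenchel inequality.

For symmetric bodies, (F3) implies

$$\sup_{u_i\in E_i}|\det(u_1,\dots,u_d)|\gtrsim\prod_i|E_i|^{1/d}. \tag{4.2}$$

Indeed, by (F1), $E_i/\sqrt d$ lies in a sum of $d$ segments $[-u,u]$ with $u\in E_i$. The mixed volume is monotone and multilinear, and on segments it is a constant multiple of the absolute determinant.

### 4.1 The subproblem and its monotone map

Let $\mathcal K$ be the cone generated by the outcomes. For $w\in D$ consider

$$(\mathrm L_w):\quad\eta(w)=\min\{\langle\hat w,y\rangle\mid(y,z)\in\mathcal K,\ z\ge1/\hat w\}.$$

By the Charnes–Cooper substitution [6], this is a linear program with $n+1$ nonnegative variables and $m+p$ further constraints. Fix any deterministic solver. It returns a solution $(y(w),z(w))=\rho\,(f(x(w)),g(x(w)))$, with $\rho>0$ and $x(w)\in\Omega$, and a multiplier $\lambda(w)\ge0$. By duality and feasibility,

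$$\langle\hat w,y\rangle\ge\langle\lambda(w),z\rangle\qquad\text{for all }(y,z)\in\mathcal K, \tag{4.3}$$

$$\langle\lambda(w),1/\hat w\rangle=\langle\hat w,y(w)\rangle=\eta(w)\ge\phi(x(w)). \tag{4.4}$$

By (4.1), $\eta$ is bounded on $D$. By (4.4), so are the nonnegative vectors $y(w)$ and $\lambda(w)$.

At $t=1/(\rho\hat w)$, the point $x(w)$ is feasible for $(\mathrm P_t)$ with value $\eta(w)$. By (4.3) and (4.4), the multiplier $\rho\lambda(w)$ has dual value at least $\eta(w)$. Thus (4.3) is, up to the factor $\rho$, a Lagrangian cut (2.1) of $(\mathrm P_t)$.

Define a bounded map $F:D\to\mathbb R^d$ and a function $\Gamma$ by

$$F_i(w)=-y_i(w)-\lambda_i(w)/w_i^2,\qquad \Gamma(s,w)=\langle F(s)-F(w),s-w\rangle.$$

**Lemma 4.1.** *For $s,w\in D$,*

$$0\le\Delta(s,w):=\langle\hat s,y(w)\rangle-\langle\lambda(s),1/\hat w\rangle\le\Gamma(s,w).$$

*In particular, $F$ is monotone.*

*Proof.* Applying the cut of $s$ to $(y(w),z(w))$ gives $\Delta(s,w)\ge0$. Since $\Delta(s,s)=\Delta(w,w)=0$,

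$$\Delta(s,w)+\Delta(w,s)=\sum_{i=1}^d(w_i-s_i)\Big(y_i(s)-y_i(w)+\frac{\lambda_i(s)-\lambda_i(w)}{s_iw_i}\Big).$$

Subtracting this from $\Gamma(s,w)$ leaves

$$\sum_{i=1}^d\frac{(w_i-s_i)^2}{s_iw_i}\Big(\frac{\lambda_i(s)}{s_i}+\frac{\lambda_i(w)}{w_i}\Big)\ge0.\qquad\square$$

### 4.2 Cells adapted to the monotone map

The map $F$ may be discontinuous, so we need cells whose shape follows it. They play the role of the Macbeath regions in [1, 2]. For $w\in D$ and $\delta>0$ put

$$U_\delta(w)=\{\mathbb E(X-w)\mid\mathbb E\,\Gamma(X,w)\le\delta\},\qquad M_\delta(w)=U_\delta(w)\cap(-U_\delta(w)),$$

where $X$ ranges over finitely supported random points of $D$. Both sets are convex, and $w+M_\delta(w)\subseteq D$. Mixing $X$ with the constant $w$ shows that

$$U_\delta(w)\subseteq U_{\delta'}(w)\subseteq(\delta'/\delta)U_\delta(w),\qquad\delta\le\delta', \tag{4.5}$$

and the same holds for $M_\delta(w)$. Since $F$ is bounded, $M_\delta(w)\supseteq c\delta\mathbb B$ for $w\in Q$ and $\delta\le1$. Finally, put

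$$q_w(v)=\langle F(w+v)-F(w-v),v\rangle=\Gamma(w+v,w)+\Gamma(w-v,w),$$

with $q_w(v)=\infty$ unless both $w\pm v$ lie in $D$.

**Lemma 4.2.** *Let $w\in D$ and $\delta>0$.*

(i) *If $q_w(v)\le\delta$, then $v\in M_\delta(w)$. If $v\in\frac12M_\delta(w)$, then $q_w(v)\le3\delta$.*

(ii) *If $v\in\frac1{30}M_\delta(w)$, then $\frac1{20}M_\delta(w)\subseteq M_\delta(w+v)\subseteq20M_\delta(w)$.*

*Proof.* Translate so that $w=0$ and $F(0)=0$, and write $\Gamma(x)=\Gamma(x,0)$.

(i) The first claim is immediate. For the second, take independent $X^\pm$ with $\mathbb EX^\pm=\pm2v$ and $\mathbb E\,\Gamma(X^\pm)\le\delta$. Put $a^\pm=\pm\langle\mathbb EF(X^\pm),v\rangle$. Monotonicity gives

$$0\le\mathbb E\,\Gamma(X^\pm,\pm v)\le\delta-a^\pm-\Gamma(\pm v),\qquad 0\le\mathbb E\,\Gamma(X^+,X^-)\le2\delta+2a^++2a^-.$$

Hence $q_0(v)\le2\delta-a^+-a^-\le3\delta$.

(ii) We first prove the right inclusion under the weaker assumption $v\in\frac14M_\delta(0)$. Let $2u\in M_\delta(v)$. By (i), $q_v(u)\le3\delta$ and $\Gamma(2v)\le3\delta$. Put $\Sigma=F(v+u)+F(v-u)$. Adding the two inequalities $\Gamma(v\pm u,2v)\ge0$ gives

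$$\langle\Sigma,v\rangle\le q_v(u)+\Gamma(2v)\le6\delta.$$

Therefore $\Gamma(v+u)+\Gamma(v-u)=q_v(u)+\langle\Sigma,v\rangle\le9\delta$, and so $v\pm u\in9U_\delta(0)$. Adding $-v\in U_\delta(0)$ gives $\pm u\in10U_\delta(0)$, that is, $2u\in20M_\delta(0)$.

Now let $v\in\frac1{30}M_\delta(0)$. Monotonicity along the line through $v$, together with (i), gives

$$q_v(4v)=4\langle F(5v)-F(-3v),v\rangle\le\tfrac4{15}q_0(15v)\le\delta.$$

Thus $-v\in\frac14M_\delta(v)$. The inclusion just proved, with the two base points exchanged, is the left inclusion. □

The next lemma limits the number of large cells and of small cells at the same time.

**Lemma 4.3.** *Fix $\kappa\in(0,1]$ and let $0<\delta\le1$. Let $w_a\in Q$ be finitely many points, and put $M_a=M_\delta(w_a)$. If the sets $w_a+\kappa M_a$ are pairwise disjoint, then*

$$\sum_a\big(|M_a|+\delta^d/|M_a|\big)\lesssim1,$$

*and there are $O(\delta^{-d/2})$ points. The constants may also depend on $\kappa$.*

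*Proof.* The disjoint sets lie in $D$, so $\sum_a|M_a|\lesssim1$.

For the other sum, put $Y_a=\delta\,U_\delta(w_a)^\circ$. This is a convex body that contains $0$ and lies in a ball of constant radius. By (4.5), every $s\in D$ satisfies $s-w_a\in(1+\Gamma(s,w_a)/\delta)U_\delta(w_a)$. Therefore

$$\langle y-F(s),s-w_a\rangle\le\delta\qquad\text{for }y\in F(w_a)+Y_a,\ s\in D. \tag{4.6}$$

In other words, $F(w_a)+Y_a$ lies in the $\delta$-enlargement of $F$ at $w_a$, in the sense of [5].

We have $\delta M_a^\circ=\operatorname{conv}(Y_a\cup-Y_a)\subseteq Y_a-Y_a$. Put $B_a=\frac{\delta}{2(d+1)}M_a^\circ$. By (F2) there is a point $z_a$ with $z_a+2B_a\subseteq F(w_a)+Y_a$. The sets $Z_a=z_a+B_a$ lie in a fixed ball, and $|Z_a|\gtrsim\delta^d/|M_a|$ by (F1). It suffices to show that they have bounded overlap.

Let $z\in Z_a\cap Z_b$ and $y\in B_a$. Take $s=(w_a+w_b)/2$, apply (4.6) to $z+y$ at $w_a$ and to $z$ at $w_b$, and add. The result is $\langle y,w_b-w_a\rangle\le4\delta$. Since $y\in B_a$ is arbitrary, $w_b-w_a\in9(d+1)M_a$.

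Now fix $z$, and let $H$ be the convex hull of the points $w_a$ with $z\in Z_a$. Put $\kappa'=\kappa/(9(d+1))$. For these indices, the sets $w_a+\kappa'(H-w_a)$ lie in $H$ and in $w_a+\kappa M_a$. They are therefore disjoint, and comparing volumes in the affine hull of $H$ shows that there are at most $(\kappa')^{-d}$ of them. This proves the overlap bound.

The last claim follows from $|M_a|+\delta^d/|M_a|\ge2\delta^{d/2}$. □

**Lemma 4.4.** *Let $w\in Q$, $0<\delta\le1$ and $c_0=1/(960d)$. With $O(\log(2/\delta))$ subproblems one can compute a parallelepiped $P$, centered at $0$, such that*

$$c_0M_\delta(w)\subseteq P\subseteq\tfrac1{40}M_\delta(w).$$

*Proof.* Write $M=M_\delta(w)$. Maintain a basis $v_1,\dots,v_d$ with $q_w(v_i)\le3\delta$, starting from $v_i=c\delta e_i$ with $c$ small. Test the constantly many vectors $v=\sum_i\theta_iv_i$ with $\theta_i\in\frac1{12d}\mathbb Z$ and $\max_i|\theta_i|=2$. If one has $q_w(v)\le3\delta$, substitute it for some $v_i$ with $|\theta_i|=2$, and repeat. Each substitution doubles the absolute determinant, so there are $O(\log(2/\delta))$ of them.

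At the end let $B=\sum_i[-v_i,v_i]$. Lemma 4.2(i) and (4.5) give $B\subseteq3dM$. Suppose $\frac14M\not\subseteq2B$. Then $\frac14M$ contains a vector with $\max_i|\theta_i|=2$. Rounding its coordinates toward zero moves it by an element of $\frac1{12d}B\subseteq\frac14M$. This produces a tested vector in $\frac12M$, which would have passed the test by Lemma 4.2(i).

Hence $M\subseteq8B$, and $P=B/(120d)$ has the required property. □

### 4.3 The $k$-cut algorithm

The algorithm, called KC below, first covers $Q$ by cells at every dyadic scale. It then samples parameters from these cells until the $k$-cut bounds close the gap.

**KC Algorithm:**

**Step 0:** Given $0<\varepsilon\le1/2$ and $1\le k\le p$, let $\tau$ be the largest power of $1/2$ not exceeding $c_*\varepsilon$. The constant $c_*\in(0,1)$ is fixed in the proof of Theorem 4.7. Put $N=\tau^{-\alpha}$ and $S=\emptyset$. Choose a $\tau$-net $W\subset Q$ with $\#W\lesssim\tau^{-d}$.

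**Step 1:** For each scale $\delta\in\{\tau,2\tau,4\tau,\dots,1\}$, build a list of pairs $(w_a,P_a)$ as follows. While the sets $w_a+\frac12P_a$ do not cover $Q$, choose an uncovered point of $Q$, compute its parallelepiped by Lemma 4.4, and append the pair.

**Step 2:** If $k=p$, add to $S$ the vertices of all sets $w_a+\frac12P_a$ of scale $\tau$. If $k<p$, then for each scale $\delta$ and each of its cells $w_a+P_a$, add to $S$ the points of $k$ independent Poisson processes on that cell, each of intensity $N(1+\delta^d/|P_a|^2)$. Solve $(\mathrm L_s)$ for every new point $s$.

**Step 3:** For each $w\in W$ compute

$$\ell(w)=\max\Big\{\sum_{j=1}^k\mu_j\langle\lambda(s_j),1/\hat w\rangle\ \Big|\ s_j\in S,\ \mu\ge0,\ \sum_j\mu_j=1,\ \Big\|\sum_j\mu_js_j-w\Big\|_\infty\le\tau\Big\},$$

with $\max\emptyset=-\infty$. Let $w^*$ minimize $\ell$ on $W$, and solve $(\mathrm L_{w^*})$.

**Step 4:** If $\eta(w^*)\le\ell(w^*)+\varepsilon/2$, return $x(w^*)$ and the cuts (4.3) of the points of $S$. Otherwise go to Step 2.

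### 4.4 Convergence of KC Algorithm

We first record the properties of the covers.

**Lemma 4.5.** *At scale $\delta$, Step 1 stops with $O(\delta^{-d/2})$ cells, and*

$$\sum_a\big(|P_a|+\delta^d/|P_a|\big)\lesssim1.$$

*Moreover, with $c_1=c_0/40$, every $w\in w_a+\frac12P_a$ satisfies*

$$P_a\subseteq\tfrac12M_\delta(w),\qquad w+c_1M_\delta(w)\subseteq w_a+P_a. \tag{4.7}$$

*Proof.* Put $\kappa=c_0/802$. Suppose $w_a+\kappa M_a$ and a later set $w_b+\kappa M_b$ share a point $s$. Lemma 4.2(ii) gives $M_b\subseteq20M_\delta(s)\subseteq400M_a$. Then $w_b-w_a\in401\kappa M_a\subseteq\frac12P_a$, contrary to the choice of $w_b$. So Lemma 4.3 applies at every stage of Step 1, and the first two claims follow because $|P_a|\asymp|M_a|$.

If $w\in w_a+\frac12P_a$, Lemma 4.2(ii) gives $P_a\subseteq\frac1{40}M_a\subseteq\frac12M_\delta(w)$. It also gives $c_1M_\delta(w)\subseteq20c_1M_a\subseteq\frac12P_a$. This proves (4.7). □

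Say that a set *serves* $w\in Q$ if it contains points $s_1,\dots,s_k$ that admit convex weights with

$$\Big\|\sum_j\mu_js_j-w\Big\|\le\tau,\qquad \sum_j\mu_j\Gamma(s_j,w)\le3k\tau. \tag{4.8}$$

The next lemma is the main step. Its proof applies the second moment method to a distribution on suitable tuples with small marginals, in the spirit of the spread measures of [9]. Inequality (4.2) ensures that elongated cells are no worse than the balls of Lemma 3.1.

**Lemma 4.6.** *For each $w\in Q$, the points added in one execution of Step 2 serve $w$ with probability at least a positive constant.*

*Proof.* If $k=p$, then $w$ is a convex combination of $d+1$ vertices $s$ of a set $w_a+\frac12P_a$ of scale $\tau$. By (4.7) and Lemma 4.2(i), each has $\Gamma(s,w)\le3\tau$. Assume from now on that $k\le d$.

*(a) Choice of scales.* Put $c_2=\min\{c_1,1/\operatorname{diam}D\}$ and $E(\delta)=c_2(\tau/\delta)M_\delta(w)$. By (4.5),

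$$E(2\delta)\subseteq E(\delta)\subseteq2E(2\delta).$$

Also $E(1)\subseteq\tau\mathbb B$ and $|E(1)|\asymp\tau^d$. As $\delta$ runs through the scales, the volumes therefore decrease from $V_0:=|E(\tau)|$ to order $\tau^d$ in steps of bounded ratio. So we can choose scales $\delta_1=\tau,\ \delta_2,\dots,\delta_k,\ \delta_{k+1}=1$ such that the sets $E_j=E(\delta_j)\subseteq E_1$ satisfy

$$|E_j|\asymp\min\{V_0,(\tau/R_j)^d\},\qquad2\le j\le k+1. \tag{4.9}$$

For $j\le k$, take a cell of scale $\delta_j$ with $w\in w_a+\frac12P_a$, and take its $j$th Poisson process. Map this process by $s\mapsto(\tau/\delta_j)(s-w)$ and restrict it to $E_j$. By (4.7), we obtain independent homogeneous Poisson processes $\Pi_j$ on $E_j$, whose intensities satisfy

$$I_1\ge N,\qquad I_j\gtrsim N\tau^d/|E_j|^2\quad(1\le j\le k). \tag{4.10}$$

For $2\le j\le k$, the expected number of points is

$$n_j:=I_j|E_j|\gtrsim N\tau^d/|E_j|\gtrsim NR_j^d\ge N\tau^{d/2}\ge1. \tag{4.11}$$

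Call $(v_1,\dots,v_k)\in E_1\times\dots\times E_k$ *successful* if

$$v_1+\sum_{j=2}^k\theta_jv_j\in E_{k+1}\qquad\text{for some }\theta_j\in[0,1].$$

In that case the points $s_j=w+(\delta_j/\tau)v_j$ satisfy $\Gamma(s_j,w)\le3\delta_j$ by Lemma 4.2(i). Give $s_1$ the weight $1$ and $s_j$ the weight $\theta_j\tau/\delta_j$ for $j\ge2$. The weights sum to at least $1$, and normalizing them yields (4.8). So it suffices to find a successful tuple in $\Pi_1\times\dots\times\Pi_k$.

*(b) A distribution on successful tuples.* For $2\le j\le k+1$, choose $\xi_j$ uniformly in $E_j$ and $\theta_j$ uniformly in $[1/(2k),1/k]$, all independently. Put

$$\xi_1=-\sum_{j=2}^{k+1}\theta_j\xi_j\in E_1.$$

The tuple $(\xi_1,\dots,\xi_k)$ is always successful. For $1\le j\le k$ define

$$A_j=\sup_{u_l\in E_{j+1}}|\det(\xi_2,\dots,\xi_j,u_1,\dots,u_{d-j+1})|,\qquad G_j=|E_{j+1}|^{(d-j+1)/d}\prod_{i=2}^j|E_i|^{1/d}.$$

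By (4.2), one vector from each of $E_2,\dots,E_j$ and $d-j+1$ vectors from $E_{j+1}$ can be chosen with absolute determinant $\gtrsim G_j$. Replace the first $j-1$ of these vectors by $\xi_2,\dots,\xi_j$, one at a time. By (F1), each replacement keeps at least a fraction $\zeta$ of the absolute determinant, except with probability $O(\zeta)$. Taking $\zeta$ small, we find a constant $c_3>0$ for which the event

$$\mathcal T=\{A_j\ge c_3G_j\text{ for }j=1,\dots,k\}$$

has probability at least $1/2$.

Let $\psi$ be the density of the law of $(\xi_1,\dots,\xi_k)$ restricted to $\mathcal T$, chosen to vanish outside the successful tuples. For $J\subseteq\{1,\dots,k\}$, let $\psi_J$ be its marginal on the coordinates in $J$.

*(c) The marginals.* We claim that

$$\|\psi_J\|_\infty\lesssim\prod_{i\in J}I_i\qquad\text{for every }J. \tag{4.12}$$

If $1\notin J$, then $\psi_J\le\prod_{i\in J}|E_i|^{-1}$, and (4.11) gives the claim.

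If $1\in J$, let $j$ be the largest index with $\{1,\dots,j\}\subseteq J$, so that $j+1\notin J$. Condition on all the independent variables of (b) except $\theta_2,\dots,\theta_j$ and $\xi_{j+1}$. This fixes $A_j$ and all $\xi_i$ with $i\in J\setminus\{1\}$. Put

$$\Theta=\Big\{(\theta_2,\dots,\theta_j)\in\mathbb R^{j-1}\ \Big|\ \sum_{i=2}^j\theta_i\xi_i\in2E_{j+1}\Big\},$$

with $|\Theta|=1$ if $j=1$. The values of $(\theta_2,\dots,\theta_j)$ compatible with a given value of $\xi_1$ lie in a translate of $\Theta$. Since $\theta_{j+1}\ge1/(2k)$, the conditional density of $\xi_1$ is $\lesssim|\Theta|/|E_{j+1}|$.

For any $u_l\in E_{j+1}$, the matrix $(\xi_2,\dots,\xi_j,u_1,\dots,u_{d-j+1})$ maps $\Theta\times[0,1]^{d-j+1}$ into $(d+2)E_{j+1}$. Hence $|\Theta|A_j\lesssim|E_{j+1}|$. On the event $A_j\ge c_3G_j$, which contains $\mathcal T$, the conditional density is therefore $\lesssim1/G_j$. This shows that

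$$\|\psi_J\|_\infty\lesssim G_j^{-1}\prod_{i\in J\setminus\{1\}}|E_i|^{-1}.$$

In view of (4.11), claim (4.12) will follow from

$$I_1G_j\prod_{i=2}^jn_i\gtrsim1. \tag{4.13}$$

Suppose first that $(\tau/R_{j+1})^d\le V_0$. By (4.9)–(4.11), the left side of (4.13) is

$$\gtrsim N\Big(\frac\tau{R_{j+1}}\Big)^{d-j+1}\prod_{i=2}^jN\tau^d\Big(\frac{R_i}\tau\Big)^{d-1},$$

which equals $1$ by (3.1).

Otherwise $V_0\le\tau^{d/2}$, and $|E_i|\asymp V_0$ for all $i\le j+1$. Using $I_1\gtrsim N\tau^d/V_0^2$, the left side of (4.13) is $\gtrsim(N\tau^d/V_0)^j\ge1$. This proves (4.12).

*(d) The second moment.* Put

$$Z=\frac1{I_1\cdots I_k}\sum_{v\in\Pi_1\times\dots\times\Pi_k}\psi(v).$$

A Poisson process of intensity $I$ has first and second factorial moment densities $I$ and $I^2$ [13]. Hence $\mathbb EZ=\int\psi\ge1/2$. Grouping pairs of tuples by the set $J$ of coordinates in which they agree gives

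$$\mathbb EZ^2=\sum_J\frac{\int\psi_J^2}{\prod_{i\in J}I_i}\le\sum_J\frac{\|\psi_J\|_\infty}{\prod_{i\in J}I_i}\lesssim1.$$

Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\gtrsim1$. When $Z>0$, a successful tuple is present. □

**Theorem 4.7.** *Assume* (4.1), *and let $c_*$ be sufficiently small in terms of $p$ and $K$. Then KC Algorithm stops almost surely, after an expected $O(\log(1/\varepsilon))$ executions of Step 2. Whenever it stops, the returned cuts form a $(k,\varepsilon)$-certificate for the returned point.*

*Proof.* If $S$ serves $w\in W$, then Lemma 4.1, (4.4) and (4.8) give

$$\ell(w)\ge\Big\langle\sum_j\mu_j\hat s_j,\,y(w)\Big\rangle-3k\tau\ge\eta(w)-C_1\tau.$$

Take $c_*\le1/(2C_1)$. Then the algorithm stops once every point of $W$ is served. By Lemma 4.6 and independence, it is still running after $r$ executions with probability at most $\#W\,(1-c)^r$, where $c>0$ is a constant. This proves the first statement.

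Suppose the algorithm has stopped, and let $t\in T^0$. Then $t_p/t=\hat u$ for some $u\in Q$. Choose $w\in W$ with $\|u-w\|\le\tau$. Since $\ell(w)\ge\ell(w^*)>-\infty$, there are points $s_j$ and weights $\mu_j$ attaining $\ell(w)$. Let $J$ consist of the cuts of these points.

Every $y$ feasible in (2.2) lies in $[0,K]^p$, and $t/t_p=1/\hat u$. Using (4.3) and the boundedness of $\lambda$, we get

$$\langle1/t,y\rangle=\frac{\langle\hat u,y\rangle}{t_p}\ge\sum_j\mu_j\frac{\langle\hat s_j,y\rangle}{t_p}-O(\tau)\ge\sum_j\mu_j\langle\lambda(s_j),1/\hat u\rangle-O(\tau)\ge\ell(w)-C_2\tau.$$

Take also $c_*\le1/(2C_2)$. The stopping test and (4.4) then give

$$h_J(t)\ge\ell(w^*)-\varepsilon/2\ge\eta(w^*)-\varepsilon\ge\phi(x(w^*))-\varepsilon.\qquad\square$$

### 4.5 Computational complexity of KC Algorithm

As in [10, Theorem 4.4], we count the linear programs that involve the constraints of $\Omega$.

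**Theorem 4.8.** *Assume* (4.1), *and let $1\le k\le p$ and $0<\varepsilon\le1/2$. KC Algorithm returns an $\varepsilon$-optimal point and a $(k,\varepsilon)$-certificate of Lagrangian cuts after solving an expected*

$$O\big(\varepsilon^{-\alpha(p,k)}\log^2(1/\varepsilon)\big)$$

*subproblems $(\mathrm L_w)$. The constant depends only on $p$ and $K$. For $K\ge9$, no smaller exponent bounds the size of $(k,\varepsilon)$-certificates on all instances satisfying* (4.1).

*Proof.* By Lemmas 4.4 and 4.5, Step 1 solves

$$\lesssim\sum_\delta\delta^{-d/2}\log(2/\delta)\lesssim\tau^{-d/2}\log(1/\tau)$$

subproblems. If $k=p$, Step 2 adds $O(\tau^{-d/2})$ points. If $k<p$, one execution adds an expected

$$kN\sum_\delta\sum_a\big(|P_a|+\delta^d/|P_a|\big)\lesssim N\log(1/\tau)$$

points. Step 3 solves one more subproblem. Whether an execution takes place is decided before its points are drawn, so we may multiply by the expected number of executions from Theorem 4.7. Since $\alpha\ge d/2$ and $\tau\asymp\varepsilon$, the upper bound follows. The last statement is Theorem 3.2. □

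The remaining work takes place in a space whose dimension depends only on $p$. In particular, Step 3 examines $k$-tuples of stored cuts without using $A$ or $b$. This work is not counted above, and we make no claim that it is optimal.

## 5 Numerical Values of the Exponent

Table 1 evaluates (1.1) for small $p$. The second column is the exponent of [10], which is exact for that relaxation by Proposition 3.3.

**Table 1:** Exponent of $1/\varepsilon$ in the number of subproblems

| $p$ | Relaxation (2.3) | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| 2 | 2 | 1 | 1/2 | | | |
| 3 | 3 | 2 | 6/5 | 1 | | |
| 4 | 4 | 3 | 15/8 | 30/19 | 3/2 | |
| 5 | 5 | 4 | 28/11 | 28/13 | 140/69 | 2 |

A second cut reduces the exponent from $p-1$ to $(p-1)(2p-3)/(3p-4)$, which is less than $\frac23(p-1)$. More generally, $\beta_k\ge2^k$ gives

$$0<\alpha(p,k)-\frac{p-1}2\le\frac{p-1}{2(2^k-1)},\qquad k<p.$$

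Thus $\lceil\log_2p\rceil$ cuts per bound come within $1/2$ of the unrestricted exponent, while reaching it exactly takes $p$ cuts. In particular, bounds built from two subproblems, as in [19], can reach the unrestricted exponent only when $p=2$.

## 6 Conclusion

For a fixed number of ratios with a fixed range of values, we have determined the exponent of $1/\varepsilon$ in the number of cuts needed when each bound combines at most $k$ of them. Branching rules cannot improve the worst-case exponent $p$ of the relaxation in [10]. Stronger bounds from a single cut can lower it by exactly one. Any further gain requires combining cuts, and (1.1) gives its size.

The lower bound concerns the model of Definition 2.1, and its instance depends on $\varepsilon$. It does not restrict methods that solve a fresh relaxation over $\Omega$ at each node. It remains open whether the logarithmic factors in Theorem 4.8 can be removed for $1<k<p$.

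## References

[1] R. Arya, S. Arya, G.D. da Fonseca and D.M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, arXiv:1910.14459.

[2] I. Bárány and D.G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika* 35 (1988) 274–291.

[3] H.P. Benson, A simplicial branch and bound duality-bounds algorithm for the linear sum-of-ratios problem, *Eur. J. Oper. Res.* 182 (2007) 597–611.

[4] E.M. Bronshtein and L.D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Math. J.* 16 (1975) 852–853.

[5] R.S. Burachik, A.N. Iusem and B.F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Anal.* 5 (1997) 159–180.

[6] A. Charnes and W.W. Cooper, Programming with linear fractional functionals, *Naval Res. Logist. Quart.* 9 (1962) 181–186.

[7] D. Depetrini and M. Locatelli, Approximation of linear fractional-multiplicative problems, *Math. Program.* 128 (2011) 437–443.

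[8] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974) 227–236.

[9] K. Frankston, J. Kahn, B. Narayanan and J. Park, Thresholds versus fractional expectation-thresholds, *Ann. of Math.* 194 (2021) 475–495.

[10] B. Huang and P. Shen, Global optimization algorithm for solving sum of linear ratios problems, *Pacific J. Optim.* 18 (2022) 177–194.

[11] H.W. Jiao and S.Y. Liu, A practicable branch and bound algorithm for sum of linear ratios problem, *Eur. J. Oper. Res.* 243 (2015) 723–730.

[12] H.W. Jiao and Y.L. Shang, Image space branch-reduction-bound algorithm for globally solving the sum of affine ratios problem, *J. Comput. Math.* 43 (2025) 203–228.

[13] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[14] H. Luo, Y. Xu, H. Wu and G. Wang, A new branch-and-cut algorithm for linear sum-of-ratios problem based on SLO method and LO relaxation, *Comput. Optim. Appl.* (2025).

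[15] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Glob. Optim.* 9 (1996) 113–119.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[17] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.* 57 (1992) 279–311.

[18] Y. Xia, L.F. Wang and S. Wang, Minimizing the sum of linear fractional functions over the cone of positive semidefinite matrices: Approximation and applications, *Oper. Res. Lett.* 46 (2018) 76–80.

[19] Y. Xia, L.F. Wang and X.H. Wang, Globally minimizing the sum of a convex-concave fraction and a convex function based on wave-curve bounds, *J. Glob. Optim.* 77 (2020) 301–318.
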